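# Provable Pattern Formation in an Optimal Number of Steps by Memoryless, Non-Communicating Grid Robots with a Common Compass

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly $N$ anonymous, memoryless, non-communicating robots can arrange into a prescribed pattern and hold it. The robots live on the square grid, share a compass, and move one at a time by straight slides of bounded length. They start in any configuration that is connected at a fixed link length $\rho\ge2$. For a contiguous pattern $P$, let $u(P)$ be the least sensing range at which no other such configuration consists only of local states of $P$. No behavior of smaller range can form $P$. We show that, for large $N$, range $O(u(P)+\sqrt{\log N})$ suffices to form $P$ deterministically in $O(N^2)$ steps. This holds under every order of moves, without collisions and without disconnecting the sensing graph. Every pattern needs $\Omega(N^2)$ steps from some start. Up to constant factors, the number of steps is therefore optimal for every pattern, and the range is optimal for all but an exponentially small fraction of patterns.

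## 1 Introduction

A reactive robot chooses its action from what it currently senses. A swarm of such robots can hold a pattern only if each robot stays still whenever its surroundings look like a part of that pattern. Coppola et al. (2018) built a design method on this observation. One lists the desired local states, checks that they fit together in only one way, and lets the other robots take random safe actions. They proposed additional local conditions for the pattern to emerge eventually.

That method leaves two questions open. Its conditions exclude some patterns, and it gives no bound on the number of steps, which was already a concern in simulations with nine robots. Its authors ask which state-action mapping forms a given pattern fastest. It is not clear that any mapping takes polynomially many steps, since no robot knows how far the task has progressed.

The contribution of this article is an answer up to constant factors (Theorems 1 and 2). We assume a common compass, sequential slides of bounded length, and a start that is connected at a fixed link length $\rho\ge2$. In this setting:

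> If a contiguous pattern of sufficiently many robots can be formed with sensing range $R$, however slowly, then it can be formed deterministically in $O(N^2)$ steps with range $O(R+\sqrt{\log N})$. No behavior needs only $o(N^2)$ steps from every start.

The swarm first collapses into a line and then builds the pattern from it. Three difficulties arise.

1. An error may be visible only to robots that cannot move. We spread it by reversible displacements, called flags, whose cost is bounded by that of the useful moves.
2. No robot can see that the line is complete. We show that a wave of flags can certify this, because a locally safe move cannot cut a large loop.
3. Construction requires a clock. We store one in the positions of $O(\log N)$ robots, which also carry the material and finally join the pattern.

Section 2 reviews related work and Section 3 defines the problem. Section 4 describes the collapse and Section 5 the construction. Section 6 proves the main theorems. Section 7 discusses their scope and Section 8 concludes.

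## 2 Related work and research context

Desired local states, the uniqueness test, and locally checked connectivity come from Coppola et al. (2018). Coppola et al. (2019) later optimized such behaviors numerically using PageRank. Whether local views determine a global object is also the subject of shotgun assembly (Mossel and Ross 2019), whose distinct-neighborhood argument we use in Proposition 3.

Optimal move counts are known for stronger robots. Sharma et al. (2023) obtain them on the grid with unlimited visibility. Di Luna et al. (2020) form scaled shapes in $\Theta(N^2)$ moves with particles that have memory and exchange messages. They also use lines as an intermediate shape.

Without memory or messages, Navarra and Piselli (2023) form a line in $\Theta(N^2)$ moves. Their particles fall toward the lowest row and may disconnect temporarily. We borrow this monotone motion, which also underlies the gathering algorithm of Flocchini et al. (2005). In our case it must leave the target untouched, yet dismantle every region that merely resembles the target.

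Storing information in robot positions is the idea behind the TuringMobile (Di Luna et al. 2017). The closest construction to ours is that of Hahn et al. (2024), in which a cluster carries a counter and drops robots along a pattern. Their robots need no compass. However, they start within sight of each other and can be packed arbitrarily densely in the continuous plane. On a grid, a robot of range $R$ sees only $O(R^2)$ others, so the swarm cannot gather into one view.

We know of no earlier polynomial bound for general patterns formed by memoryless, non-communicating grid robots with local sensing.

## 3 Problem Definition

Distances in $\mathbb Z^2$ are taken in the maximum norm. Let $e=(1,0)$ point East and $n=(0,1)$ North; *lower* means in a more southern row. The square $Q_k(x)$ consists of the cells within distance $k$ of $x$, and *ring* $k$ of those at distance exactly $k$.

A *configuration* is a set of $N$ cells, each holding one robot, or *agent*. A set is *$k$-connected* if it becomes connected when cells at distance at most $k$ are joined. It is *contiguous* if it is 1-connected. Fix an integer $\rho\ge2$. Two agents are *adjacent* at distance 1 and *linked* at distance at most $\rho$. All constants may depend on $\rho$, and $N$ is assumed large.

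The target is a contiguous configuration $P$. The *$k$-state* of an agent $x$ in a configuration $C$ is $(C-x)\cap Q_k(0)$. The agents are under these constraints:

- **C1:** They are identical and anonymous.
- **C2:** They have no memory, communication, or global position.
- **C3:** Each senses only its $R$-state.

A *behavior of range $R$* therefore assigns to each $R$-state an action or the instruction to stay. It may depend on $P$. An agent that is assigned an action is *active*. We assume the following:

- **A1:** The initial configuration has $N=|P|$ agents and is $\rho$-connected.
- **A2:** The agents agree on North and East.
- **A3:** An action is a straight slide of at most $2\rho+1$ cells in one of the eight grid directions.
- **A4:** In each *step*, an adversary picks one active agent, which performs its action.

*Note*: Coppola et al. (2018) take the link length equal to the sensing range and simulate one-cell actions. Here the link length is a constant below the range, and actions are slightly longer (at most five cells when $\rho=2$).

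**Definition 1.** A behavior **forms** $P$ if every execution ends in a translate of $P$ with no active agent. It is **safe** if slides enter only empty cells and the swarm stays $R$-connected.

**Definition 2.** A $k$-state is **desired** if some agent of $P$ has it. The **uniqueness range** $u(P)$ is the least $k$ such that every $\rho$-connected configuration with only desired $k$-states is a translate of $P$.

Clearly $u(P)\le N$, and the defining property holds for every $k\ge u(P)$.

## 4 Method Description: Collapsing into a Line

Fix a multiple $K\ge20\rho$ of $\rho+1$ with $2^{K/(\rho+1)}>(2K+1)^2$. Put
$$r=\max\{u(P),4K\},\qquad R_0=52r,\qquad \sigma=2\rho .$$
An agent is **lone** if no other agent is within distance $\sigma$. Throughout this section, $B$ is a $\rho$-connected configuration.

### 4.1 Defining Safe Shifts

**Definition 3.** A **shift** moves $x\in B$ to an empty cell $x'\in\{x-n,x+e\}$. It is:

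- **anchored** if $Q_{3K}(x)$ contains a lower agent, or if it is eastward and $x$ is linked to an agent due West of it;
- **harmless** if afterwards $x'$ and all agents previously linked to $x$ are joined by links inside $Q_{3K}(x)$;
- **available** if it is both.

**Proposition 1.** *Available shifts preserve $\rho$-connectivity, and any sequence of them has length at most $3\rho N^2$.*

*Proof.* Harmless shifts preserve connectivity. Anchored shifts never go below the lowest row and never move the westernmost agent of that row. Let $(a,b)$ be the initial cell of that agent. Row $b$ then always contains an agent at or West of column $a$, so no agent passes column $a+\rho N$. Every agent starts within $\rho N$ of $(a,b)$. It thus shifts at most $\rho N$ times South and $2\rho N$ times East. ∎

Call $x$ **frayed** if some contiguous component of $B\cap Q_K(x)$ does not reach ring $K$ around $x$. No agent of $P$ is frayed, so a frayed agent has an undesired $r$-state.

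**Lemma 1.** *If $c\in B$ is not frayed and $c-n$ is empty, then some agent in $Q_K(c)$ has a harmless shift.*

*Proof.* Suppose not. Write $Q_j=Q_j(c)$, and call the contiguous components of $B\cap Q_K$ *pieces*. Let $f(j)$ count the agents in $Q_j$ whose South or East cell is empty. Fix $j\le K-\rho-1$, and let $m$ be the number of pieces meeting $Q_{j+\rho}$.

The links with an end in $Q_j$ define a graph on these $m$ pieces. Choose a spanning forest of it. If $x\in Q_j$ is not an end of a forest link, any shift of $x$ is harmless. Indeed, agents adjacent to $x$ remain linked to it because $\rho\ge2$, so every piece remains $\rho$-connected, and the forest is untouched. Hence $f(j)\le2(m-1)$.

Since $c$ is not frayed, each of the $m$ pieces meets rings $j+\rho$ and $j+\rho+1$. On either ring, start in a piece and walk by South and East moves toward the South-East corner. Unless the piece contains that corner, we find an agent of the piece whose next cell is empty. Each ring therefore contributes at least $m-1$ agents to $f$, and
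$$f(j+\rho+1)\ge f(j)+2(m-1)\ge2f(j).$$
As $f(0)=1$, we obtain $f(K)>(2K+1)^2$, which is impossible. ∎

### 4.2 Flags and Local Rules

Let $d=(\rho+1)(n-e)$. An agent raises a flag by sliding along $d$, and lowers it by sliding back.

**Definition 4.** An agent $x\in B$ is **exposed** if $B\cap Q_\rho(x+d)=\emptyset$, the cell $x+e$ is in $B$, and at least one of $x-e$ and $x-n$ is in $B$. It is **straight** if
$$B\cap Q_{2K}(x)=\{x+i\rho e:-a\le i\le b\}\quad\text{for some } a,b\ge2 .$$
A **flagged configuration** is a pair $(B,F)$, where $F\subseteq B$ is a set of exposed or straight agents at mutual distances at least $3\rho$. These agents are the **flags**. The pair represents the physical configuration
$$C=(B\setminus F)\cup(F+d).$$

The following notions, and the distances in the rules, refer to $B$. An **alarm** is an agent that is flagged or has an undesired $r$-state. An agent is **awake** if there is an alarm within $50r$. It is **quiet** if no agent within $3K$, itself included, has an available shift.

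- **R1:** An awake agent with an available shift and no flag within $3K$ takes the shift, preferring South.
- **R2:** A flag that is not quiet is lowered.
- **R3:** A quiet, awake, exposed agent with no flag within $K$ raises its flag.
- **R4:** A quiet, straight agent $x$ with no flag at distance below $6\rho$ raises its flag if $a=3$ or $x-6\rho e\in F$.
- **R5:** A quiet, straight, unflagged agent $x$ with both $x\pm3\rho e\in F$ raises its flag if $b\le10$ or $x+6\rho e\in F$.

Here $a$ and $b$ are as in Definition 4. Rule R3 spreads alarms, while R4 and R5 test whether a line is complete.

**Proposition 2.** *The rules map flagged configurations to flagged configurations by collision-free actions. The physical configuration is $(3\rho+2)$-connected and has no lone agent. The action of each agent is determined by its $R_0$-state in $C$. Starting from $F=\emptyset$, the rules can be applied only $O(N^2)$ times.*

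*Proof.* By R1, the set $B\cap Q_{2K}(x)$ does not change while $x$ is flagged. So flags stay exposed or straight, and R3–R5 respect their spacing. For a flag $x$, the square $Q_\rho(x+d)$ contains no cell of $B$ and no other raised agent. It contains the path from $x$ to $x+d$, apart from $x$. Shifts happen far from flags. Hence there are no collisions.

A raised agent has no link in $C$. We check that every other agent has one, for which it suffices to consider an agent linked in $B$ to a flag $x$.

- If $x$ is straight, that agent is $x\pm\rho e$, and it is linked to the unflagged agent $x\pm2\rho e$.
- If $x$ is exposed, take $y\in B\cap\{x-e,x-n\}$. The agents $y$ and $x+e$ are unflagged and linked. Every cell of $Q_\rho(x)$ is within $\rho$ of one of them, except possibly the empty cell $x+\rho(n-e)$.

The raised agents are thus exactly those without links. So $(B,F)$ can be decoded locally from $C$, and range $R_0$ suffices to evaluate the rules. A raised agent is within $\rho+2\le\sigma$ of $y$ or of $x-\rho e$, so it is not lone. The connectivity of $C$ follows from that of $B$.

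A flag is quiet when raised and is not quiet when lowered. In between, a shift changed a cell within $6K$ of it. Each shift accounts in this way for $O(1)$ lowerings, and raisings exceed lowerings by at most $N$. Proposition 1 gives the bound. ∎

### 4.3 Absence of Deadlocks

In this subsection, suppose that no rule applies to $(B,F)$. By R1 and R2, *no awake agent has an available shift*.

Let $D$ be the set of agents that have an adjacent agent. An agent is **sparse** if it is not in $D$ and all agents linked to it lie in its row. Let $Z$ consist of the exposed flags and the frayed agents that are not sparse. Every agent of $Z$ is an alarm. Put $\varphi(x_1,x_2)=x_1+2x_2$.

**Lemma 2.** *Let $z$ be an alarm with $\varphi(z)\ge\varphi(w)$ for all $w\in Z$. For every agent $x\in Q_{2r}(z)$:*

1. *if $Q_{3K}(x)$ contains a lower agent, then $x-n\in B$;*
2. *if $x\in D$, then $x+e$, $x-e$, $x+n$ and $x+n-e$ are in $D$.*

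*Proof.* All agents within $50r$ of $z$ are awake.

*South.* We prove (1) on the larger square $Q_{11r}(z)$. Suppose it fails at $y_0$. The southward shift of $y_0$ is anchored, so it is not harmless. Thus some agent $y_1$ linked to $y_0$ would not be joined to $y_0-n$. This agent lies exactly $\rho$ rows above $y_0$. The cell $y_1-n$ is empty, since an agent there would be linked to both $y_1$ and $y_0-n$. So (1) also fails at $y_1$.

Repeating gives a chain $y_0,y_1,\dots$ that climbs $\rho$ rows per link, with $\varphi$ increasing by at least $\rho$ each time. Choose $i$ with $34r\le i\rho\le35r$. Then $y_i\in Q_{46r}(z)$ and $\varphi(y_i)\ge\varphi(z)-33r+34r$, so $y_i\notin Z$. It is not sparse, hence not frayed. Lemma 1 gives a harmless shift of an agent in $Q_K(y_i)$. This shift is anchored by a chain agent lying between $K+1$ and $K+\rho$ rows below $y_i$. It is therefore available, a contradiction.

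*East.* Let $x\in Q_{10r+1}(z)$ be an agent whose West or South cell is occupied. If $x+e$ were empty, the eastward shift would be anchored. It would also be harmless:

- If $x-e\in B$, every agent linked to $x$ is within $\rho$ of $x-e$ or $x+e$, and these two cells are within $\rho$ of each other.
- If $x-n\in B$, every agent linked to $x$ is within $\rho$ of $x-n$ unless it lies $\rho$ rows above $x$. In that case (1) gives an agent just South of it, which is linked to $x-n$. Finally, $x-n$ is adjacent to $x+e$.

So $x+e\in B$. Now take any $x\in D\cap Q_{10r}(z)$. By (1), a lower adjacent agent forces $x-n\in B$, and an agent at $x+n\pm e$ forces $x\pm e\in B$. An agent at $x+n$ forces $x+n+e\in B$, by what we just proved. In every case,
$$x\in D\cap Q_{10r}(z)\ \Longrightarrow\ x+e\in D.\tag{$*$}$$

*North-West.* Call $x\in D$ *outer* if $x+n-e$ is empty. For an outer $x\in Q_{9r}(z)$, the square $Q_\rho(x+d)$ is empty. Otherwise (1) would give a column of agents from that square down to the row of $x$, and $(*)$ would fill $x+n-e$. Consequently, if $x+n\in B$ then $x+n$ is outer. If $x+n\notin B$, then $x+e$ is outer.

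Suppose $Q_{2r}(z)$ contains an outer agent. After $7r$ such North or East moves we reach an exposed agent $y\in Q_{9r}(z)$ with
$$\varphi(y)\ge\varphi(z)+r>\varphi(z)+3K.$$
It is awake and quiet. No exposed flag lies within $K$ of it, by the hypothesis on $z$. No straight flag does either, since $y$ and $y+e$ are adjacent. So R3 applies, a contradiction.

Hence $x+n-e\in D$ for every $x\in D\cap Q_{2r}(z)$. Now (1) gives $x-e\in D$, and $(*)$ gives $x+n\in D$. ∎

Let $\Lambda=\{i\rho e:0\le i<N\}$.

**Lemma 3.** *If no rule applies, then, up to translation, $(B,F)=(P,\emptyset)$ or $B=\Lambda$.*

*Proof.* Suppose $Z\ne\emptyset$, and apply Lemma 2 to an agent $z\in Z$ maximizing $\varphi$. By (2), $z$ is not exposed, so it is frayed and not sparse. Either $z\in D$, or $z$ has a link to another row, whose upper end is in $D$ by (1). By (2), the set $D\cap Q_K(z)$ then consists of one or more complete rows at the top of the square. As $z$ is frayed, the square contains another agent below these rows. By (1), the next row down also lies in $D$, a contradiction. Thus $Z=\emptyset$.

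Suppose some agent is not in $D$. It and all agents linked to it are frayed, hence sparse, hence not in $D$. By connectivity, all agents are frayed and sparse, so they are awake and lie in one row. If some consecutive pair were closer than $\rho$, the eastern agent of the easternmost such pair would have an available shift. So $B$ is a translate of $\Lambda$.

Otherwise $D=B$, and there are no flags of either kind. If $B$ is not a translate of $P$, some agent has an undesired $r$-state, because $r\ge u(P)$. Let $z$ be an easternmost one. By Lemma 2(2), $z+e$ is an agent with the same $r$-state, a contradiction. ∎

### 4.4 Checking if the Line is Complete

Number the agents of $\Lambda$ from $0$ at the West end. Let $i^*$ be the largest $i\le N-3$ with $i\equiv3\pmod6$. Let $\Lambda^*$ be the physical configuration obtained by flagging agents $3,6,9,\dots,i^*$.

**Lemma 4.** *From $F=\emptyset$, every maximal application of the rules ends in a translate of $P$ or $\Lambda^*$, and no rule applies in either. Along the way, an agent has the $R_0$-state of the West end of $\Lambda^*$ only if the swarm is a translate of $\Lambda^*$.*

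*Proof.* For a straight flag $x$, let $W_x$ and $E_x$ be the $\rho$-components of $B\setminus\{x\}$ containing $x-\rho e$ and $x+\rho e$. Together they cover $B\setminus\{x\}$. Call $x$:

- *true* if $W_x=\{x-i\rho e:1\le i\le j\}$ for some $j\equiv3\pmod 6$;
- *spoiled* if $E_x=W_x$, or $E_x$ contains an agent lower than $x$.

We claim that, until R5 is first used, every straight flag is true or spoiled.

Consider a shift. It is harmless and occurs more than $3K$ from $x$, so agents joined in $B\setminus\{x\}$ remain joined. No agent of $B$ moves North. Hence a spoiled flag stays spoiled.

If $x$ is true and not spoiled, no agent is lower than $x$. The West end of $W_x$ then has no anchored shift. Any other agent of $W_x$ could only shift East, which would cut off the agents to its West. So the mover belongs to $E_x$, and $x$ stays true or becomes spoiled.

Next consider a flag $x$ raised by R4. If $a=3$, it is true. Otherwise it is joined to the straight flag $y=x-6\rho e$ by a path with no other links. If $y$ is true, so is $x$. If $y$ is spoiled, a path from $y+\rho e$ witnessing this must continue through $x$ and $x+\rho e$, so $x$ is spoiled. This proves the claim.

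Let R5 first be used at $x$. Until then flags are at least $6\rho$ apart, so $x+6\rho e\notin F$ and therefore $b\le10$. For the flag $y=x+3\rho e$, the component $E_y$ consists of the at most seven agents due East of $y$. So $y$ is not spoiled. It is therefore true, and $B$ is a translate of $\Lambda$.

Now consider the first moment at which $B$ is a translate of $\Lambda$. No shift is available, so from then on $B$ is fixed and no flag is lowered. All existing flags are true, so their numbers are congruent to 3 modulo 6. Rule R4 raises only agents among $3,9,\dots,i^*$, and it applies to the first of them that is unflagged. Rule R5 raises $i^*-3,i^*-9,\dots,6$ in this order, each after both its flanking flags are up. The rules thus stop exactly at $\Lambda^*$, with agent 6 raised last.

With Proposition 2 and Lemma 3, this shows that the rules end in $P$ or $\Lambda^*$. No rule applies in $P$, which has no alarms and no straight agents.

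Finally, the West end of $\Lambda^*$ sees two flags at distance $3\rho$. Its state can therefore occur only after R5 has been used, when $B$ is a translate of $\Lambda$. The state then shows that agent 6 is raised. ∎

## 5 Building the Pattern from the Line

We now design one trajectory from $\Lambda^*$ to $P$ in which each mover can recognize its turn.

**Lemma 5.** *There are $L=O(\sqrt{\log N})$ and distinct configurations $C_0,\dots,C_m$, with $m=O(N^2)$, leading from a translate $X$ of $\Lambda^*$ to a translate $Y$ of $P$. Each $C_{t+1}$ arises by a collision-free action of an agent $x_t\in C_t$. With $R=R_0+100L$:*

1. *every $C_t$ is $13L$-connected;*
2. *for $0<t<m$, the agent $x_t$ is within $12L$ of a lone agent;*
3. *an agent of $C_t$ with no lone agent within $R_0+12L$ has the $R_0$-state of an agent of $X$ or $Y$;*
4. *the $R$-state of $x_t$ in $C_t$ occurs at no other agent of $C_t$ and in no other $C_{t'}$.*

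The rest of this section proves the lemma.

### 5.1 Preliminaries

Let $\ell=\lceil8\sqrt{\log_2N}\rceil$. The **seal** is the set of 20 cells
$$S=\{(2^i\ell,2^i\ell):3\le i\le22\}.$$
Any two of them differ by at least $8\ell$ in each coordinate. Distinct translates of $S$ share at most one cell, because the nonzero differences $2^i-2^j$ are distinct. A **station** is a translate of a fixed figure consisting of $S$ and an $\ell\times\ell$ square, its **register**.

Tile the plane with **blocks** $(iL,jL)+[0,L)^2$, where $L=c_1\ell$ and $c_1$ is a large constant multiple of $\sigma+1$. Each block has, in the same relative positions, a **post cell**, an $\ell\times\ell$ **store**, and two stations. We take $c_1$ large enough that $S$ has diameter below $L/2$, and that all these cells and squares are more than $4\ell$ from each other and from the block boundary. Blocks are neighbors if they touch at a side or a corner. The blocks $G$ and $G'$ with indices $(0,0)$ and $(0,1)$ are the **gates**.

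Place $X$ with its West end at $o_X=(L,0)$, and $Y$ with an easternmost cell at $o_Y=(-1,0)$. Both are $\sigma$-connected and avoid the gates. Removing $o_X$ from $X$, or $o_Y$ from $Y$, leaves no lone agent.

Fix a depth-first walk through $Y$ from $o_Y$, with jumps of length at most $\sigma$. An initial part that visits $j$ distinct cells has at most $2j$ jumps, so it meets $O(1+j/L)$ blocks. Let $Y_0$ be the first $M=\lfloor\ell/\sigma\rfloor$ cells visited. They lie within $\ell$ of $o_Y$. Define a walk and a set $X_0$ for $X$ in the same way.

### 5.2 Scheduling the Work

A **layout** specifies a set of *settled* cells of $X\cup Y$, a set of *open* blocks, and one open block that is *current*. Each settled cell holds an agent. So does the post cell of each open block, and that agent is called a **post**. The remaining agents form the **crew**. The gates are always open.

An **operation** acts on a neighbor of the current block. It makes that block current if it is open, opens or closes it, or settles or unsettles one of its cells. It changes the crew size by at most one.

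The *building list* for $Y$ starts and ends with $G$ current.

- In a forward pass, the current block follows the walk. Each block is opened just before it is first entered.
- In a backward pass, the walk is retraced. Just after a block is left for the last time, it is closed, and its cells of $Y\setminus Y_0$ are settled row by row.

The open blocks always form a connected set and contain no settled cell. We need two more facts about this list.

**(F1)** Over any stretch of it, the crew grows by at most 5. Indeed, each closing is followed by a settling, except possibly in the at most four blocks meeting $Y_0$.

**(F2)** When $j$ cells of $Y$ are unsettled, the list has $O(1+j/L)$ blocks open and $O(j)$ operations left. In the forward pass this holds because $j=N$. In the backward pass, the walk still to be retraced visits only unsettled cells, and it meets all but at most one of the open blocks of $Y$.

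The *removal list* is the building list for $X$ run backwards, with every operation inverted.

We merge the two lists. Start with $X\setminus X_0$ settled and only the gates open, and put $h=\lfloor\ell^2/4\rfloor$. Run the removal list until the crew has size $2h$, then the building list until it has size $h$, and alternate. Once the removal list ends, finish the building list. Between runs, the current block travels through open blocks to where the other list stopped. The building list cannot end first, because the crew would then be smaller than $M<h$.

Both lists have $O(N)$ operations, so there are $O(N/\ell^2)$ runs. Each journey between runs takes $O(N/L)$ operations. We obtain layouts $1,\dots,T$ with
$$T=O(N+N^2/L^3).$$
In the last one, $Y\setminus Y_0$ is settled and only the gates are open. By (F1) the crew never exceeds $2h+5$, so it fits in a store.

Give layout $\tau$ the code
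$$\gamma(\tau)=\begin{cases}2\tau,&\tau\le T/2,\\ 2(T-\tau)+1,&\tau>T/2.\end{cases}$$
The codes are distinct. Their binary lengths $|\gamma(\tau)|$ are at most $2\log_2N+2$, so each fits in a register, with an agent for every digit 1. For $\tau<T$, the crew of layout $\tau$ has size at least
$$41+|\gamma(\tau)|+|\gamma(\tau+1)|.\tag{$**$}$$

Between the first and last runs, this holds because the crew has size at least $h-5\ge16\log_2N-6$. In the last run, let $j\ge M$ cells of $Y$ be unsettled. By (F2), the crew has size $j-O(1+j/L)\ge j/2$, and $T-\tau=O(j)$. The two codes therefore have $O(\log j)$ digits. Since $M\to\infty$, the bound follows for large $N$. The first run is symmetric.

### 5.3 From Layouts to Actions

A **transfer** empties a cell $p$ and fills an empty cell $q$ along a simple grid path. The agent on the path nearest to $q$ walks to $q$, the next walks to the cell just vacated, and so on back to $p$. This is the standard way to move unlabeled agents. It takes as many steps as the path has edges. At every moment, the configuration differs from that before the transfer in at most four cells.

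We realize layout $\tau$ by placing its crew in the current block. Station $\tau\bmod2$ has its seal occupied and $\gamma(\tau)$ in its register. The rest of the crew is in the store. The **transition** to layout $\tau+1$ consists of the following transfers.

1. If the operation needs or releases an agent, take it from the store or return it there.
2. Using agents from the store, write the new register and then fill the new seal. There are enough by $(**)$.
3. Empty the old seal and then the old register into the store of the new current block. If the block has changed, move the old store there too.

Paths stay in the two blocks involved. They avoid the $\sigma$-neighborhood of every post cell, seal cell and register of an open block, except those containing an endpoint. These neighborhoods are well-separated squares, so such paths exist with length $O(L)$. Hence a seal of lone agents is present throughout the transition, and whenever a seal in use is full, its register is correct. During a transition, "posts" means those common to both layouts. They remain lone.

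A transition has $O(\ell^2)$ transfers. All transitions together take $O(TL^3)=O(N^2)$ steps.

From layout $T$ we finish in three stages, which take $O(L^2)$ steps.

**(a)** Transfer an agent from the store to $s=o_Y+10Le$, following row 0 outside $G$. The agent that travels to $s$ is the **sentinel**.

**(b)** Transfer the rest of the crew, seal first, and then the post of $G'$ to cells of $Y_0\setminus\{o_Y\}$. Paths follow the same avoidance rule and stay in the gates and the blocks meeting $Y_0$. One cell of $Y_0\setminus\{o_Y\}$ remains free. The post of $G$ now walks to $(\sigma,0)$ without passing West of that column, and slides to $o_Y$ in one action. It is then transferred to the free cell, within the blocks meeting $Y_0$.

**(c)** The sentinel slides West, $\sigma+1$ cells at a time, until it reaches $o_Y$.

The same three stages, with East and West exchanged, lead from layout 1 to $X$. Our trajectory begins with their time reversal. Statements below about these stages apply at both ends.

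### 5.4 Local Analysis of the Trajectory

Consider a configuration strictly between $X$ and $Y$. Its *markers* are the posts during transitions and stage (a), and the sentinel during stages (b) and (c). Markers are lone and form an $L$-connected set. Let $U$ be the set of cells within $12L$ of a marker. By construction:

- $U$ contains the gates, $o_X$, $o_Y$ and the mover.
- Outside $U$, the occupied cells are exactly the settled cells.
- If $X$ or $Y$ has a settled cell, all its unsettled cells are in $U$. Indeed, each lies in an open block or in a neighbor of one.

Property (2) is immediate. For (1), an agent outside $U$ is joined along occupied cells of its pattern to within $\sigma$ of $U$. The same argument shows that every lone agent is within $13L$ of a marker.

For (3), let $x$ have no lone agent within $R_0+12L$. Then $Q_{R_0}(x)$ avoids $U$. It cannot meet both $X$ and $Y$, since it would then meet $G$. So on this square the configuration equals the pattern containing $x$.

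For (4), we first show that a seal cannot appear by accident.

**Claim.** *A translate of $S$ consisting of lone agents is the seal of a station in use.*

Suppose not. A settled agent can be lone only if a cell of its pattern within $\sigma$ is vacant. Every lone agent therefore lies in one of the sets in the table. A horizontal or vertical strip of width below $8\ell$ contains at most one cell of the translate, and the translate has diameter below $L/2$. This gives the following bounds.

| Set | Cells of the translate, at most |
|---|---|
| Within $\sigma$ of a block boundary | 2 |
| Within $\sigma$ of the row being settled or unsettled, in $X$ or $Y$ | 2 |
| Within $\sigma$ of $X_0$ or $Y_0$ | 2 |
| Within $\sigma$ of the four cells changed by the current transfer | 4 |
| The two stores and two registers in use | 4 |
| The two seals in use | 2 |
| Post cells | 1 |
| The sentinel | 1 |

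The total is $18<20$, which proves the claim.

Besides $X$ and $Y$, there are three kinds of configuration. A *sealed* one contains a seal of lone agents. A *waiting* one is an unsealed configuration of stage (b), including its last. A *walking* one belongs to stage (c) and has the sentinel strictly between its endpoints.

Call an agent *remote* if no other agent is within $5L$. Only a sentinel can be remote, since every other agent is within $4L$ of a post or settled agent other than itself. The sentinel is remote throughout stage (b).

Call an agent *approaching* if it is lone, has no other lone agent within $20L$, and has another agent at distance below $10L$. The approaching agents are exactly the sentinels of walking configurations:

- A walking sentinel is at a distance $j$ from its destination, where $j<10L$ is a positive multiple of $\sigma+1$. It is the only lone agent, and its nearest agent is at distance between $j$ and $j+\sigma<10L$.
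- In a transition or in stage (a), every lone agent is within $13L$ of a post other than itself.
- In stage (b), every other lone agent is within $13L$ of the sentinel. The post of $G$ is lone until its slide. After that slide, all other agents are at least $10L$ from the sentinel.

Now suppose an agent $x\in C_{t'}$ has the $R$-state of the mover $x_t\in C_t$. We show that $x=x_t$ and $C_{t'}=C_t$.

*If $C_t$ is sealed*, the mover is within $12L$ of a seal and sees its code $\gamma(\tau)$. By the claim, $x$ sees the station of the same layout $\tau$ in the same relative position. Hence $x=x_t$. While that seal is full, only cells within $12L$ of it change. All of them are in view, so $C_{t'}=C_t$.

*If $C_t$ is walking*, then $x$ is approaching, so it is a walking sentinel. The side on which it sees the other agents identifies the end of the trajectory. The distance to the nearest one determines $j$, and hence the configuration.

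*If $C_t$ is waiting*, then $x$ sees a remote agent that is not approaching and has no seal within $20L$. In a sealed configuration, a sentinel is within $12L$ of the seal. So $C_{t'}$ is waiting. The side again identifies the end, and the position of the sentinel gives $x=x_t$. All cells that change in stage (b) are in view, so $C_{t'}=C_t$.

*If $C_t=X$*, then $x$ has no lone agent within $R_0+12L$. By the proof of (3), it is a cell of $X$ or $Y$ and has the same $R_0$-state there. Among these cells, only $o_X$ has no adjacent agent and sees no agent further West. So $x=o_X$. In every intermediate configuration $o_X$ lies in $U$, so $C_{t'}=X$.

Finally, whenever a configuration repeats, delete the part of the trajectory between the repetitions. The properties proved above are retained, and the configurations become distinct. This gives (4) and proves Lemma 5. ∎

## 6 Agent Behavior and Proof of Optimal Convergence

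### 6.1 The Behavior

An agent of range $R=R_0+100L$ follows the first instruction that applies.

1. If its $R$-state is that of $x_t$ in $C_t$, it performs the action of $x_t$.
2. If there is a lone agent within $R_0+12L$, it stays.
3. Otherwise it follows R1–R5. It stays if no rule applies, or if its $R_0$-state occurs in no flagged configuration.

**Theorem 1.** *For every $\rho\ge2$ there are constants $c$ and $N_0$ with the following property. Under A1–A4, every contiguous pattern $P$ of $N\ge N_0$ agents is formed by a safe deterministic behavior of range at most $c\,(u(P)+\sqrt{\log N})$, within $cN^2$ steps in every execution.*

*Proof.* The behavior is well defined by Proposition 2 and Lemma 5(4), and it has the stated range.

The initial configuration is a flagged configuration with $F=\emptyset$. Flagged configurations have no lone agents. By Lemma 5(2) and Lemma 4, instructions 1 and 2 are therefore not used before the swarm becomes a translate of $\Lambda^*$. By Proposition 2 and Lemma 4, the swarm safely reaches a translate of $P$ or $\Lambda^*$ in $O(N^2)$ steps.

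Now consider a translate of $C_t$. By Lemma 5(4), instruction 1 applies only to $x_t$, and to no agent if $t=m$. Any agent that reaches instruction 3 has an $R_0$-state of $\Lambda^*$ or $P$, by Lemma 5(3). It stays, by Lemma 4. The swarm thus follows the trajectory of Lemma 5 safely and stops at $P$ after $O(N^2)$ further steps. ∎

### 6.2 Optimality

**Theorem 2.** *Under A1–A4, consider any behavior that forms a contiguous pattern $P$, including a randomized one that does so with probability one.*

1. *Its range is at least $u(P)$.*
2. *From some contiguous start, it needs at least $(N^2-1)/(8(2\rho+1))$ steps.*

*Moreover, among the at least $2^{N-1}$ contiguous patterns of $N$ agents, counted up to translation, all but at most $2^{\sqrt N}$ have $u(P)=\Omega(\sqrt{\log N})$. For these patterns, Theorem 1 is optimal up to constant factors in both range and steps.*

*Proof.* All desired states must be assigned "stay". At a range below $u(P)$, some other $\rho$-connected configuration has only desired states, and it never moves. This is the uniqueness requirement of Coppola et al. (2018).

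Suppose $P$ can be reached in $t_1$ steps from a contiguous horizontal line and in $t_2$ steps from a vertical one. Reversing the second sequence turns a horizontal line into a vertical one in $t_1+t_2$ slides. This requires a total vertical displacement of at least $(N^2-1)/4$, which gives (2).

A pattern of $N$ agents with $u(P)\le k$ is determined by its set of $k$-states. There are thus at most $2^{2^{(2k+1)^2}}$ such patterns. Take the largest $k$ with $(2k+1)^2\le\frac12\log_2N$. Paths of North and East moves already give $2^{N-1}$ patterns. ∎

The range can be very small even for patterns with no regular structure.

**Proposition 3.** *Let $P\subseteq[0,q)^2$ contain every cell with an even coordinate, and each other cell independently with probability $1/2$. For large $q$, with probability at least $1-q^{-2}$, we have $u(P)=O(\sqrt{\log N})$.*

*Proof.* First, if the agents of a contiguous pattern have distinct $k$-states, then $u(P)\le k+1$. To see this, take a configuration with only desired $(k+1)$-states, and an agent $x$ with the state of $p\in P$. If $p+v\in P$ is adjacent to $p$, then $x+v$ is an agent with the $k$-state of $p+v$. By distinctness it has the $(k+1)$-state of $p+v$ as well. By contiguity the configuration contains a translate of $P$, and by size it equals that translate.

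Now let $k=\lceil5\sqrt{\log_2q}\rceil$ and fix distinct cells $x,y$ of the square. The window $Q_k(x)$ contains at least $k^2/4$ random cells. Reveal all cells in decreasing order of their projection on $y-x$. Each random cell $w$ of the window is revealed after $w+y-x$ and agrees with it with probability $1/2$. The windows at $x$ and $y$ therefore agree with probability at most $2^{-k^2/4}\le q^{-6}$. Sum over the fewer than $q^4$ pairs, and note that $N=\Theta(q^2)$. ∎

## 7 Discussion

### 7.1 State Explosion

The design never enumerates configurations. It consists of five local rules and a table of $O(N^2)$ states. The proof uses only that $r\ge u(P)$, so any upper bound on $u(P)$ can replace it. The proof of Proposition 3 gives one that is computable in polynomial time: one more than the least range at which all agents of $P$ have distinct states.

### 7.2 The Role of the Assumptions

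The behavior relies on the gap between link length and sensing range. An initial configuration has no agent without links, so it cannot imitate a flag or a post. Any disturbance that leaves the $N$ agents $\rho$-connected is repaired in $O(N^2)$ steps. We do not claim convergence from every start that is connected only at the full sensing range. During construction, the swarm is connected at range $13L$ but need not be $\rho$-connected.

Slides longer than one cell are used only for flags and at the two ends of the construction. The condition $\rho\ge2$ gives a contiguous region room to move without losing links. The constants are very large, so the result describes asymptotic behavior and is not a practical controller for small swarms.

## 8 Conclusion and Future Work

With a compass, bounded sequential slides and a $\rho$-connected start, uniqueness of the desired local states is enough for fast formation. Increasing the uniqueness range by a constant factor and an additive $O(\sqrt{\log N})$ allows every large contiguous pattern to be formed in $\Theta(N^2)$ steps in the worst case. A central controller needs the same order of steps.

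It remains open whether the additive term is needed for polynomial time when $u(P)$ is very small. Other questions are whether the same bounds hold with one-cell actions or without a compass, and whether simultaneous motion allows formation in $O(N)$ rounds.
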